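# Coverage rates for jackknife conformal prediction with the *k*-nearest neighbor method: quantile scores, residual scores and stratified samples

Claude

*Autonomous unpublished manuscript*

**Keywords:** Coverage; Jackknife; Prediction interval; Quantile regression; Sampling design

## Abstract

Jackknife conformal *k*-NN intervals for forest attribute maps are known to lose at most $2\sqrt{k/n}$ of their nominal coverage when the $n$ field plots are i.i.d. We prove two-sided bounds of smaller order, for any fixed distance metric in any dimension. For i.i.d. data and the quantile score based on order statistics of the neighbors, the coverage error is $O(\sqrt k\,n^{-2/3})$ when $k\le n^{1/3}/\log n$. For all $k$, it is $O(\sqrt k\,n^{-2/3}+k/n)$ up to logarithmic factors. For the absolute residual score and a bounded response with bounded conditional density, it is $O(n^{-2/3}+k/n)$ up to logarithmic factors. We extend the bounds to stratified samples by using one design-weighted threshold. Examples with at most two strata, in a dimension growing with $n$, attain the rates for the quantile score when its ranks are proportional to $k$ and $k/n$ is small. For the median score, the first rate is attained by i.i.d. data.

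## 1. Introduction

Forest attribute maps combine field plots with remotely sensed features, and their users need to know how far the value of a grid cell can be trusted. For maps made with the *k*-nearest neighbor (*k*-NN) method, jackknife conformal prediction is a convenient solution. Every plot serves for both prediction and calibration, and one threshold gives intervals for the whole map.

The price is that coverage is not exact. For i.i.d. data and the absolute residual score, Barber et al. (2021) proved that

$$P(Y_{n+1}\in\hat C(X_{n+1}))\ge 1-\alpha-2\sqrt{k/n}.\tag{1}$$

Kuronen et al. (2025) extended Eq. (1) to every score computed from the $k$ nearest neighbors. They recommended scores based on the quantiles or the standard deviation (SD) of the neighbors, and they left the sampling design for future work.

Several related guarantees are available. Steinberger and Leeb (2023) and Amann et al. (2023) studied the coverage of stable algorithms conditionally on the training data. Their results imply marginal bounds, but not bounds below the order $n^{-1/2}$. Jiang et al. (2026) modified the jackknife for time series. Wieczorek (2023) treated split and full conformal prediction under survey designs, and Prinster et al. (2022) treated the jackknife+ under covariate shift. In classification, Rogers and Wagner (1978) bounded the mean squared error of the leave-one-out error estimate of local rules by $O(k/n)$. Devroye and Wagner (1979) reduced this to $O(\sqrt k/n)$ for the majority vote, because one neighbor seldom decides a vote. We use the same idea. The difficulty here is that the threshold is chosen from the data and the desired error lies below its sampling fluctuation.

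This work improves Eq. (1) in three ways. First, we determine the worst-case coverage error of the order-statistic quantile score, up to constants for moderate $k$ and up to logarithms for larger $k$. The lower bounds concern designs with at most two strata and ranks proportional to $k$. Second, for bounded responses with bounded conditional density, we obtain smaller bounds for the absolute residual and SD scores. Third, we prove all upper bounds for designs in which the plots need not be identically distributed.

## 2. Data

A unit $Z=(X,Y)$ consists of features $X$ in a metric space and a real response $Y$. The metric is fixed in advance. Distance ties are broken by independent uniform marks, which we regard as part of the features. The training data are $D=(Z_1,\dots,Z_n)$, and $1\le k<n$.

We assume a *paired design*. This means that there are unobserved companions $Z_1',\dots,Z_n'$ such that, for each $i$, swapping $Z_i$ and $Z_i'$ leaves the joint distribution of all $2n$ units unchanged. The plots have fixed weights $w_i>0$ summing to one. The target unit is $Z^*=Z_I'$, where $I$ is drawn independently with $P(I=i)=w_i$. We write

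$$w=\max_i w_i,\qquad \nu=kw,\qquad \Lambda=\log(e/\nu),$$

and assume $\nu\le1$. Let $\rho$ be the probability that $Z_I$ is among the $k$ nearest neighbors of $Z^*$ in $D$.

The following designs are paired.

- **I.i.d. data.** With $w_i=1/n$ we have $\nu=\rho=k/n$. This is the setting of Eq. (1).
- **Stratified random sampling.** Stratum $h=1,\dots,H$ has area share $W_h$ and $n_h$ plots of weight $W_h/n_h$. Strata are sampled independently. Within a stratum, plots are drawn i.i.d., or without replacement with sampling fraction at most $1/2$. In the latter case the target is an unsampled cell. Companions are obtained by drawing $2n_h$ units. Exchangeability within strata gives
$$\rho\le\sum_h W_hk/n_h\le H\nu.\tag{2}$$
- **Independent plots with arbitrary distributions**, such as one random plot in each tile of a grid. Companions are independent copies.

## 3. Methods

### 3.1. Conformity scores from the *k* nearest neighbors

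A *k-NN score* $s(z;D)$ is any real measurable function of $z=(x,y)$ and the $k$ nearest neighbors of $x$ in $D$. Let $Y_{(1)}\le\dots\le Y_{(k)}$ be their responses, with mean $\hat f(x)$ and standard deviation $sd_k(x)$ (divisor $k$). For fixed ranks $1\le r\le r'\le k$, the *quantile score* (Romano et al., 2019) is

$$s(z;D)=\max\{Y_{(r)}-y,\ y-Y_{(r')}\}.\tag{3}$$

It includes the minimum–maximum score and the absolute residual from a median. The *absolute residual* and *SD* scores (cf. Papadopoulos et al., 2011) are

$$|y-\hat f(x)|\qquad\text{and}\qquad \frac{|y-\hat f(x)|}{sd_k(x)+\gamma},\quad\gamma>0\text{ fixed}.\tag{4}$$

### 3.2. Conformal jackknife prediction

Let $s_i=s(Z_i;D_{-i})$, where $D_{-i}$ omits plot $i$. For a level $a\in(0,1]$, define

$$\hat q=\min\Big\{t:\sum_iw_i1(s_i\le t)\ge a\Big\},\qquad \hat C(x)=\{y:s((x,y);D)\le\hat q\}.\tag{5}$$

The usual procedure has $w_i=1/n$ and $a=\lceil(1-\alpha)(n+1)\rceil/n$. The non-strict inequality in $\hat C$ is needed when scores can be tied.

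### 3.3. Evaluation measure

We measure the coverage error by

$$\mathrm{Err}=\max\{a-P(s(Z^*;D)\le\hat q),\ P(s(Z^*;D)<\hat q)-a\}.\tag{6}$$

Thus coverage is at least $a-\mathrm{Err}$. If the target score almost surely differs from $\hat q$, coverage is also at most $a+\mathrm{Err}$.

## 4. Results

In Sections 4.1–4.3 the design is paired, and $C$ denotes a universal constant unless stated otherwise.

### 4.1. The quantile score

For the score of Eq. (3), with any ranks and no further assumption on the distribution,

$$\mathrm{Err}\le\rho+C\big(\sqrt k\,w^{2/3}+\nu^{3/4}\Lambda^{1/4}\big)\tag{7}$$

and

$$\mathrm{Err}\le\rho+C\big(\Lambda\sqrt k\,w^{2/3}+\Lambda^3\nu\big).\tag{8}$$

The proofs are in Appendices A and B. For i.i.d. data and $k\le n^{1/3}/\log n$, Eq. (7) replaces the loss in Eq. (1) by $C\sqrt k\,n^{-2/3}$.

### 4.2. Residual scores

Suppose that the following conditions hold for some $\varepsilon,L>0$:

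1. The $2n$ units are independent.
2. Replacing one of the $k$ neighbors changes the score by at most $\varepsilon$.
3. For every $i$, given $X_i$ and for any fixed neighbors, the score of $Z_i$ has a density bounded by $L$.

Then, with $\beta=\max(L\varepsilon,1/k)$, we show in Appendix B that

$$\mathrm{Err}\le\rho+C\big(\Lambda(\beta\nu)^{2/3}+\Lambda^3\nu\big).\tag{9}$$

In particular, let the units be independent and let the responses lie in $[0,1]$ with conditional densities bounded by $L_0$. The absolute residual has $\varepsilon=1/k$ and $L=2L_0$. Replacing a neighbor changes $sd_k$ by at most $k^{-1/2}$, and $sd_k\le1/2$. Hence the SD score has $\varepsilon=1/(k\gamma)+1/(\sqrt k\gamma^2)$ and $L=(1+2\gamma)L_0$. For i.i.d. data this gives

$$\mathrm{Err}\le C'\Lambda^3\frac kn+C'\Lambda\begin{cases}n^{-2/3}&\text{(absolute residual)},\\ k^{1/3}n^{-2/3}&\text{(SD score)},\end{cases}\tag{10}$$

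where $C'$ depends only on $L_0$ and $\gamma$. Up to logarithms, the error is thus at most of order $k/n$, the square of the loss in Eq. (1), once $k\ge n^{1/3}$ and $k\ge n^{1/2}$, respectively.

### 4.3. Other scores and unequal sampling intensities

The proof of Eq. (7) also shows that every *k*-NN score satisfies

$$\mathrm{Err}\le\rho+C\nu^{2/3}.\tag{11}$$

By Eq. (2), stratification enters all these bounds only through the largest weight and the term $H\nu$. With one plot per tile, $\rho$ need not be small. However, if the plot of the target's own tile is left out when predicting, so that $s(Z^*;D_{-I})$ replaces $s(Z^*;D)$, then Eqs. (7)–(9) and (11) hold without $\rho$.

### 4.4. Examples attaining the rates

Fix $\alpha,\tau\in(0,1)$. Consider the usual procedure with the quantile score and ranks $\tau k\le r\le r'\le k$. There is $c=c(\alpha,\tau)>0$ such that the following holds for all $n\ge n_0(\alpha,\tau)$ (Appendix C).

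If $k\le cn^{2/3}$, there is a design with

$$P(Y^*\in\hat C(X^*))\le1-\alpha-c\sqrt k\,n^{-2/3},\tag{12}$$

and this design is i.i.d. when $r=r'$. If $1/c\le k\le cn$, there is a design that overcovers, with

$$\mathrm{Err}\ge ck/n.\tag{13}$$

Both designs have at most two strata, equal weights, and Euclidean features whose dimension grows with $n$.

For these ranks, the worst-case error over equally weighted designs with at most two strata therefore has exact order $\sqrt k\,n^{-2/3}$ when $k\le n^{1/3}/\log n$. For all $k\le cn$, its order is $\sqrt k\,n^{-2/3}+k/n$ up to a factor $\Lambda^3$.

## 5. Discussion

Eq. (1) uses only the probability that removing a plot changes a score. Our bounds use two more facts. A change matters only if the score crosses the threshold. Moreover, only a few plots can cause many crossings, and their contributions to the error largely cancel.

The constants were not optimized, so we claim an improvement in order and not a smaller numerical bound at a given sample size. We also do not claim that Eq. (9) is optimal. Its density condition is unsuitable for attributes with many zeros, for which Eqs. (7), (8) and (11) remain available. Interpolated sample quantiles fall under Eq. (11), but not under Eqs. (7) and (8). Systematic and cluster samples are not covered, nor are metrics or tuning parameters fitted to the same plots.

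## Appendix A. Proof of Eqs. (7) and (11)

### A.1. Preliminaries

We use the ghost sample device of Vapnik and Chervonenkis (1971). Index the $2n$ units by $u=(i,\pm)$ and put $w_u=w_i$, so that $\sum_uw_u=2$. Draw independent uniform signs $\sigma_i$, put $\xi_{(i,\pm)}=\pm\sigma_i$, and call $u$ *sampled* if $\xi_u=1$. By the swap invariance, we may take the sampled units as the training data.

Let $S_u$ be the score of $u$ computed from the sampled units of the other pairs, and put
$$F(t)=\sum_uw_u1(\xi_u=1,\ S_u\le t).$$
A superscript $[j]$ means that $\sigma_j$ is flipped. Whenever a unit is called $v$, its pair is called $j$.

**Ties.** Given the units, the scores take finitely many values as $\sigma$ varies. Add $i\eta$ to the scores of pair $i$, where $n\eta>0$ is smaller than every gap between these values, and smaller than $\varepsilon$ in the setting of Eq. (9). Different pairs then share no values. The new event $\{S_u\le\hat q\}$ lies between the old events $\{S_u<\hat q\}$ and $\{S_u\le\hat q\}$.

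Now $a\le F(\hat q)\le a+w$. Also, $s(Z^*;D)=s(Z^*;D_{-I})$ except with probability at most $\rho$. Hence

$$\mathrm{Err}\le\rho+w+|\Gamma|,\qquad\Gamma=E\sum_vw_v\xi_v1(S_v\le\hat q).\tag{14}$$

This is the only place where $\rho$ enters.

**Flips.** We have $S_v\le\hat q$ if and only if $F(S_v-)<a$. Let $\mathcal X_v$ be the event that exactly one of $F(S_v-)$ and $F^{[j]}(S_v-)$ is below $a$. The score $S_v$ does not depend on $\sigma_j$. Thus, for any $c_v\ge0$ not depending on $\sigma_j$,

$$|E[c_v\xi_v1(S_v\le\hat q)]|\le E[c_v1(\xi_v=1,\mathcal X_v)].\tag{15}$$

Because the sampled scores are distinct, for every $x\ge0$,

$$\sum_vw_v1(\xi_v=1,\ |F(S_v-)-a|\le x)\le2x+w.\tag{16}$$

**Depths.** List the $2n-2$ units of the other pairs by distance from $u$. Let $T_u$ be the position of the $k$th sampled unit.

Given a fixed set $A$ of pairs, let $B$ contain each pair of $A$ independently with probability $\theta=1/(100k)$, independently of $\sigma$. Let $\bar T_u\ge T_u$ be the position of the $k$th sampled unit whose pair is outside $B$, or $2n-2$ if there is none. For integers $\ell\ge10k$ and $j\in A$,

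$$P(T_u>\ell)\le e^{-\ell/8},\qquad P(\bar T_u>\ell\mid j\in B)\le e^{-\ell/8}.\tag{17}$$

Indeed, for $\ell<2n-2$, the relevant count among the first $\ell$ entries is a sum of at most $\ell$ independent Bernoulli variables, one per pair. Its mean is at least $0.99(\ell/2-1)\ge k+\ell/4$, so Hoeffding's inequality applies.

Put $K=\lceil16k\Lambda\rceil$. Let $P_u$ consist of the pair of $u$ and the pairs in its first $K$ entries. Let $\tilde S_u$ be the value of $S_u$ when the signs outside $P_u$ are set to $+1$. Then $\tilde S_u=S_u$ if $T_u\le K$. Define $\Delta=\sum_uw_u1(T_u>K)$ and the *load* $\mu_j=\sum_uw_u1(j\in P_u)$. We have

$$E\Delta\le2\nu^2,\qquad\sum_j\mu_j\le4K.\tag{18}$$

**Finner's inequality.** Suppose each $g_u\ge0$ is a function of those members of an independent family that are indexed by $P_u$. If $p_u\ge0$ and $\sum_{u:j\in P_u}p_u\le1$ for each $j$, then

$$E\prod_ug_u^{p_u}\le\prod_u(Eg_u)^{p_u}\tag{19}$$

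(Finner, 1992). For tail bounds of the kind we derive from it, see also Gavinsky et al. (2015).

**Crossings.** Fix all signs except that of one pair $l$ in the list of $u$. Let $o_1,o_2,\dots$ be the other sampled entries, in order. The neighbors of $u$ are $o_1,\dots,o_{k-1}$, together with the earlier of $o_k$ (if it exists) and the sampled member of pair $l$. A flip therefore replaces at most one neighbor.

Color any fixed set of units red. If the earlier member of pair $l$ is red, choosing it never decreases the number of red neighbors. If it is not red, choosing it never increases that number. Thus an indicator $f$ of the form "at least $m$ neighbors are red" is monotone, in one direction or the other, in each sign. It follows that $P(f\ne f^{[l]})=|E[(2f-1)\sigma_l]|$. By the Bessel and Cauchy–Schwarz inequalities, these probabilities sum to at most $\sqrt{|J|}$ over any set $J$ of pairs. This last step is standard (O'Donnell, 2014).

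For the quantile score, $1(S_u\le t)$ is a product of two such indicators. Hence, with the signs outside $J$ fixed arbitrarily,

$$\sum_{l\in J}P\big(1(S_u\le t)\ne1(S_u^{[l]}\le t)\big)\le2\sqrt{|J|}.\tag{20}$$

The same holds with strict inequalities.

### A.2. Pairs with large load

For the rest of Appendix A we condition on all units. Put $\beta=k^{-1/2}$ for the quantile score and $\beta=1$ otherwise. Define
$$\mu=\sqrt{\nu\Lambda},\qquad\lambda=\sqrt{\mu\Lambda},\qquad\delta=\nu^{2/3}(\beta+\lambda)^{1/3},\qquad\mathcal H=\{j:\mu_j>\mu\}.$$
Then $\nu\le\mu\le\lambda$, and Eq. (18) gives $w|\mathcal H|\le C\mu$.

Let $A$ be $\mathcal H$ or its complement, and draw $B\subset A$ as above. Let $Q_v$ be the set of pairs in the first $T_v$ entries of the list of $v$. For $j\in A$, define
$$c_v=\frac{1(j\in B,\ Q_v\cap B=\emptyset)}{\theta(1-\theta)^{|Q_v\cap A|}}\le\theta^{-1}e^{2\theta T_v}1(j\in B).$$
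Since $E[c_v\mid\sigma]=1$, multiplying the terms of $\Gamma$ by $c_v$ does not change their expectations. By Eq. (17), $Ee^{8\theta T_v}\le C$, so $Ec_v^2\le Ck$.

Let $\mathcal F$ be generated by $B$ and the signs outside $B$. Read the list of $v$ until either the $k$th sampled unit or a pair of $B$ is met. This shows that $\mathcal F$ determines $c_v$, and also $S_v$ when $c_v>0$.

Given $\mathcal F$, the signs in $B$ are independent. Treat the units $(j,+)$ and $(j,-)$ separately, order them by score, and apply Doob's $L^2$ inequality. For any $\mathcal F$-measurable set $V$ of units with pairs in $A$, this gives

$$E\sup_t\Big|\sum_{v\in V}w_vc_v\xi_v1(S_v\le t)\Big|\le4w\Big(E\sum_{v\in V}c_v^2\Big)^{1/2}.\tag{21}$$

Taking $A=\mathcal H$, the pairs of $\mathcal H$ contribute at most $Cw\sqrt{k|\mathcal H|}\le C\nu^{3/4}\Lambda^{1/4}$ to $|\Gamma|$.

### A.3. Locating the threshold

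Let $\mathcal G$ be generated by the signs in $\mathcal H$, and put $\bar F(t)=E[F(t)\mid\mathcal G]$. Define
$$t_\pm=\inf\{t:\bar F(t)\ge a\pm3\lambda\},\qquad\mathcal W=[t_-,t_+],$$
allowing infinite endpoints. Define $\tilde F$ like $F$, using $\tilde S_u$.

Eq. (19) with $p_u=w_u/\mu$ and Hoeffding's lemma give
$$E\big[\exp\{x(\tilde F(t)-E[\tilde F(t)\mid\mathcal G])\}\mid\mathcal G\big]\le e^{x^2\mu/4}.$$
A deviation of at least $\lambda$ thus has probability at most $2e^{-\lambda^2/\mu}\le\nu$. Also $|F-\tilde F|\le\Delta$. By Eq. (18), each of $\Delta$ and $E[\Delta\mid\mathcal G]$ reaches $\lambda$ with probability at most $2\nu$.

Hence $P(|F(t)-\bar F(t)|\ge3\lambda)\le5\nu$ for $\mathcal G$-measurable $t$, and likewise for left limits. Applying this at $t_+$ and to the left limit at $t_-$ gives the first part of

$$P(\hat q\notin\mathcal W)\le10\nu,\qquad\sum_uw_uP(S_u\in\mathcal W)\le C\lambda.\tag{22}$$

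For the second part, the jumps of $\bar F$ are at most $w$, so it gives $\mathcal W$ mass at most $6\lambda+2w$. For pairs outside $\mathcal H$, the sign $\xi_u$ is independent of $(S_u,\mathcal G)$. The remaining units have total weight at most $2w|\mathcal H|\le C\lambda$.

### A.4. The remaining pairs

Now take $A=\mathcal H^c$, so that $\mathcal G\subset\mathcal F$. Let $J_u$ be the set of pairs of $B$ in the first $\bar T_u$ entries. Given $\mathcal F$, the score $S_u$ depends only on the signs in $J_u$.

Call $u$ *settled* if $S_u<t_-$ for all values of the signs in $B$, or $S_u>t_+$ for all of them. The quantity
$$d_j=\sum_uw_u1(u\text{ unsettled},\ j\in J_u)$$
is $\mathcal F$-measurable. For $j\in B$ and $t\in\mathcal W$, we have $|F(t-)-F^{[j]}(t-)|\le d_j+w$.

**Terms with $d_j\le\delta$.** Apply Eq. (15) with the factor $c_v1(d_j\le\delta)$. On $\mathcal X_v$, the score $S_v$ lies between $\hat q$ and $\hat q^{[j]}$. If the factor is nonzero, either one of these thresholds is outside $\mathcal W$, or $|F(S_v-)-a|\le\delta+w$.

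These two events depend only on $\sigma$. We may therefore drop $1(d_j\le\delta)$ and average $c_v$ to one. Since $(\hat q^{[j]},\mathcal W)$ has the law of $(\hat q,\mathcal W)$, Eqs. (16) and (22) bound the total contribution by $C(\delta+\nu)$.

**Terms with $d_j>\delta$.** Using $1(d_j>\delta)\le d_j/\delta$,

$$E\sum_vc_v^21(d_j>\delta)\le\frac1{\delta\theta}\sum_uw_u\sum_vE\big[e^{4\theta T_v}1(u\text{ unsettled},\,j\in J_u)\mid j\in B\big].\tag{23}$$

Fix $u$, and first consider the event $\max(T_v,\bar T_u)>10k$. If pair $j$ first appears at position $\ell$ in the list of $u$, then $j\in J_u$ forces $\bar T_u\ge\ell$. By Eq. (17) and Cauchy–Schwarz, this event contributes at most $Ce^{-\max(10k,\ell-1)/16}$. The sum over $v$ is at most $C$.

Otherwise $e^{4\theta T_v}\le2$ and $j\in J_u\subset J:=B\cap P_u^0$, where $P_u^0$ is the set of pairs of $A$ in the first $10k$ entries. For any score, this part of the sum over $v$ is at most $Ck$.

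For the quantile score we bound this part more carefully. An unsettled $u$ has $S_u\in\mathcal W$, or else one of the indicators $f=1(S_u<t_-)$ and $f=1(S_u\le t_+)$ is nonconstant as the signs in $J$ vary. A nonconstant function on a cube changes along some edge. Given $B$, the probability that $f$ is nonconstant is thus at most $2^{|J|}\sum_{l\in J}P(f\ne f^{[l]})$.

Since $(1+\theta)^{10k}\le2$, the expectation $E[2^{|J|}1(l\in J)\mid j\in B]$ is at most $C\theta$ for $l\ne j$ and at most $C$ for $l=j$. Summing over $j\in P_u^0$ and using Eq. (20) gives the bound $CkP(S_u\in\mathcal W)+C\sqrt k$.

By Eq. (22), the right side of Eq. (23) is at most $Ck^2(\beta+\lambda)/\delta$ in both cases. By Eq. (21), these terms contribute at most $C\nu\sqrt{(\beta+\lambda)/\delta}=C\delta$. Altogether,
$$|\Gamma|\le C\big(\beta^{1/3}\nu^{2/3}+\nu^{3/4}\Lambda^{1/4}\big).$$
With Eq. (14), this proves Eq. (7). It also proves Eq. (11), because $\nu^{3/4}\Lambda^{1/4}\le C\nu^{2/3}$. ∎

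## Appendix B. Proof of Eqs. (8) and (9)

We use Section A.1 and condition only on the features. For Eq. (8), put $\beta=k^{-1/2}$ and $\kappa=1$. For Eq. (9), put $\kappa=\beta$; we may assume $\beta\le1$ by Eq. (11). Redefine
$$\delta=\Lambda(\beta\kappa)^{1/3}\nu^{2/3}+\Lambda\nu,\qquad\mathcal H=\{j:\kappa\mu_j>\delta\}.$$
Then $|\mathcal H|\le4K\kappa/\delta\le4K/\nu$. Put $p=\lceil\Lambda\rceil$ and $\omega_u=w_u/w\le1$. We repeatedly use the fact that $N\ge0$ and $Ee^N\le e^b$ imply $\|N\|_q\le b+q$ for integers $q\ge1$.

### B.1. Scores near a threshold

In the setting of Eq. (9), every fixed set $V$ of units satisfies

$$\Big\|\sup_t\sum_{u\in V}\omega_u1(|\tilde S_u-t|\le\varepsilon)\Big\|_p\le C\Big(\beta\sum_{u\in V}\omega_u+k\Lambda\Big).\tag{24}$$

It suffices to prove this for fixed signs, for the scores before tie breaking, and with $2\varepsilon$ in place of $\varepsilon$. We use a coloring argument as in Janson (2004). Join each unit to the $k$ neighbors used in $\tilde S_u$. Every subgraph has average degree at most $2k$, so $V$ splits into $2k+1$ classes without internal edges.

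Take a class with $\sum\omega_u=M$ and condition on all responses outside it. Its scores are then independent, with densities at most $L$. Cut the line into at most $M+1$ cells, each with expected weighted count $b=4\beta M+1$, except that the last may have less. An interval of length $4\varepsilon$ meets at most two cells.

The weighted count $N$ of a cell has $Ee^N\le e^{2b}$. The largest count therefore has $L^p$ norm at most $2b+\log(M+1)+p$. Now sum over the classes. The values of $M$ sum to at most $2/w$, so concavity bounds the sum of the logarithms by $Ck\Lambda$. This proves Eq. (24).

### B.2. Pairs outside $\mathcal H$

We have $\sup_t|F(t-)-F^{[j]}(t-)|\le w+\Delta+\Delta^{[j]}+\Omega_j$. Here $\Omega_j=\mu_j$ for Eq. (8), and
$$\Omega_j=\sup_t\sum_{u:j\in P_u}w_u1(|\tilde S_u-t|\le\varepsilon)$$
for Eq. (9), because a flip replaces at most one neighbor.

For $j\notin\mathcal H$, we have $\|\Omega_j\|_p\le C\delta$, using Eq. (24) in the second case. By Markov's inequality and Eq. (18), the supremum is at most $C\delta$ except with probability $5\nu$. Eqs. (15) and (16), with $c_v=1$, bound the contribution of these pairs by $C\delta$.

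### B.3. Pairs in $\mathcal H$

Replacing $S_v$ by $\tilde S_v$ in the terms of $\Gamma$ costs at most $E\Delta$. We treat the units $(j,+)$ and index them by $j$. The units $(j,-)$ are handled in the same way.

In any set $A$ of pairs, at least half of the members lie in at most $4K$ of the sets $P_j$, $j\in A$. Starting from $\mathcal H$, remove these members as one class and repeat. The $m$th class has at most $2^{1-m}|\mathcal H|$ members. After at most $C\Lambda$ rounds, at most $K$ pairs remain, and they contribute at most $wK$.

Fix a class $A$, and let $E'$ average over its signs only. For a threshold $t$ not depending on those signs, put
$$f_j=1(\tilde S_j\le t),\qquad G(t)=\sum_{j\in A}\omega_j\sigma_jf_j,\qquad R=\sum_{j,l\in A}\omega_j1(f_j\ne f_j^{[l]}).$$
Then $\sum_{l\in A}|G-G^{[l]}|\le2|A|+R$. We follow the exchangeable pair argument of Chatterjee (2007). Since $f_l$ does not depend on $\sigma_l$,
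$$E'G^{2p}=\tfrac12\sum_{l\in A}E'\big[\omega_l\sigma_lf_l\big(G^{2p-1}-(G^{[l]})^{2p-1}\big)\big]\le pE'\big[G^{2p-2}(2|A|+R)\big].$$
The inequality uses $|x^{2p-1}-y^{2p-1}|\le p|x-y|(x^{2p-2}+y^{2p-2})$ and symmetry under flips. Taking expectations and applying Hölder's inequality gives $\|G(t)\|_{2p}^2\le p\,\|2|A|+R\|_p$.

In both settings,

$$\|R\|_p\le C(K\beta|A|+pK^2).\tag{25}$$

For Eq. (9), this follows from Eq. (24) and $R\le K\sum_{j\in A}\omega_j1(|\tilde S_j-t|\le\varepsilon)$. For Eq. (8), the variable $R_j=\sum_{l\in A}1(f_j\ne f_j^{[l]})$ lies in $[0,K]$ and depends only on the signs in $P_j$. By Eq. (20), $E'R_j\le2\sqrt K$. Eq. (19), with $g_j=e^{R_j/K}$ and exponents $1/(4K)$, gives $E'e^{R/(4K^2)}\le\exp(|A|K^{-3/2})$. This proves Eq. (25), since $\sqrt K\le K\beta$.

As $K\beta\ge1$, we conclude that

$$\|G(t)\|_{2p}\le C\big(\sqrt{\Lambda K\beta|A|}+\Lambda K\big).\tag{26}$$

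It remains to take the supremum over $t$. The measure $\sum_{j\in A}E'1(\tilde S_j\in\cdot)$ has atoms of mass at most one. Cut the line into at most $|A|/K+1\le5/\nu$ right-closed cells of mass at most $K+1$. Their endpoints do not depend on the signs in $A$.

By Eq. (19), the number $N$ of scores in a cell has $E'e^{N/(4K)}\le e$, so $\|N\|_{2p}\le C\Lambda K$. Within the cell, $G$ varies by at most $N$. A maximum over $C/\nu$ variables multiplies an $L^{2p}$ bound by at most $(C/\nu)^{1/(2p)}\le C$. Thus $E\sup_t|G(t)|$ also obeys the bound in Eq. (26).

Summing over the classes, $\mathcal H$ contributes at most
$$Cw\big(\sqrt{\Lambda K\beta|\mathcal H|}+\Lambda^2K\big)\le C\big(\Lambda^{3/2}\nu\sqrt{\beta\kappa/\delta}+\Lambda^3\nu\big)\le C(\delta+\Lambda^3\nu).$$
With Eq. (14), this proves Eqs. (8) and (9). ∎

## Appendix C. Proof of Eqs. (12) and (13)

Here $C$ and $c_1$ are positive constants depending only on $\alpha$ and $\tau$, and they may change between lines. We choose $\eta>0$ small, then $c$ small, then $n$ large. Put
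$$m_0=\lceil(1-\alpha)(n+1)\rceil,\quad\zeta=\tfrac1{10}\min(\alpha,1-\alpha),\quad b=\eta\sqrt r\,n^{1/3},\quad m=\lfloor\zeta n/(6b)\rfloor.$$
For $k\le cn^{2/3}$, the choice of $c$ makes $k/b$ as small as we wish. In particular, $r\le b$.

### C.1. The design

Stratum 2 has $r'-r$ plots, all at a site E with response 0. It is absent if $r=r'$. Stratum 1 has $n_1=n-(r'-r)$ i.i.d. plots of the following types, where $g=1,\dots,m$ indexes *groups*. The number $\pi$ is chosen below.

| Type | Expected count | Response | Nearest sites, in order |
|---|---|---|---|
| Base O | $\zeta n$ | 30 | O |
| Core $g$ | $r$ | Uniform on $[0,1]$ | core $g$, gate $g$, O |
| Gate $g$ | 1 | 10 | gate $g$, O |
| Leaf $A_g$ | $b$ | 5 | core $g$, gate $g$, O |
| Leaf $B_g$ | $b+r$ | 30 | core $g$, E, O |
| Low filler | $\pi$ | Uniform on $[38,39]$ | O |
| High filler | the rest | Uniform on $[40,41]$ | O |

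The base, each core and each gate occupy one site. Each leaf or filler type is spread uniformly over $n^3$ sites of its own. Distinct sites are at distance $1+\epsilon_0\ell$, with $\ell$ as follows:

- 1 from a gate or E to O;
- 2 from a core to its gate, and 3 from a core to O;
- 4 from a leaf to its core;
- 5 from $A_g$ to its gate and from $B_g$ to E;
- 6 from a leaf or filler to O;
- 7 otherwise.

For small $\epsilon_0>0$ these distances are Euclidean, because the Gram matrix of the edges at one vertex of a regular simplex is positive definite.

Let the target come from stratum 1. Call the outcome *regular* if, counting the target, no leaf or filler site is occupied twice, O has at least $k+2$ units, and at most $3\zeta n$ units are not fillers. This fails with probability at most $C/n$.

On a regular outcome, no leaf or filler is a neighbor of another unit. Base units score 0, gates score 0 or 20, and units at E score 0 or 30. The two filler types have uniform scores on $[8,9]$ and $[10,11]$. For a unit whose group contains $M$ other core units and $M'$ gate units, Eq. (3) gives:

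| Unit | $M\ge r$ | $M<r\le M+M'$ | $M+M'<r$ |
|---|---|---|---|
| Core | $\le1$ | $10-y\in[9,10]$ | $\ge29$ |
| $A_g$ | $\le5$ | $5$ | $25$ |
| $B_g$ | $\ge29$ | $0$ | $0$ |

### C.2. Counts of training scores

Let $M_g,M_g',|A_g|,|B_g|$ be the training counts of the four types in group $g$. By the rules above, they determine the numbers $N_{0g}$ and $N_{1g}$ of its scores below 9 and in $[9,10]$. We have $N_{1g}=M_g1(M_g\le r<M_g+M_g')$. Checking the cases in the table gives
$$|N_{0g}-b-r|\le\big||A_g|-b\big|+\big||B_g|-b-r\big|+|M_g-r|+M_g'+r1(M_g=r)+b1(M_g<r\le M_g+M_g').$$

First suppose that all group counts are independent Poisson variables with the stated means, and use the subscript $\mathrm P$ for this model. Each value of $M_g$ has probability at most $C/\sqrt r$, and the value $r$ has probability at least $c_1/\sqrt r$. Hence
$$h:=mE_{\mathrm P}N_{11}\asymp m\sqrt r\asymp n^{2/3}/\eta$$
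and

$$\sum_g(\operatorname{Var}_{\mathrm P}N_{0g}+\operatorname{Var}_{\mathrm P}N_{1g})\le Cmb^2/\sqrt r\le C\eta^3h^2.\tag{27}$$

The ratio $b/h$ is as small as we wish.

The actual law of the group counts has density at most $C$ with respect to this model. Indeed, if their total is $x$ and has mean $\Sigma\le n_1/2$, the density is $P(\mathrm{Poi}(n_1-\Sigma)=n_1-x)/P(\mathrm{Poi}(n_1)=n_1)\le C$.

Let $e_0\le k$ be the deterministic number of training units at E with score 0. Choose $\pi$ so that
$$\zeta n+\pi+e_0+mE_{\mathrm P}N_{01}=m_0-h/4.$$
The groups have total expected size at most $\zeta n$, so both filler types have positive probability. Let $N_0$ and $N_1$ count all training scores below 9 and in $[9,10]$, according to the rules above. Define $\mathcal E_g$ as the event that
$$M_g=r-1,\quad M_g'\ge1,\quad|B_g|\ge r+b/2,\quad|N_0-m_0+h/4|\le h/8,\quad|N_1-h|\le h/8.$$

The first two conditions hold together with probability at least $c_1/\sqrt r$, by Stirling's formula. In the Poisson model, given $M_g=r-1$, group $g$ has at most $10b$ units and satisfies the third condition, except with probability $C/b$. By Eq. (27), the two sums over the other groups are within $h/20$ of their means, except with probability $C\eta^3$. By the density bound, these exceptions remove actual probability at most $C(\eta^3+1/b)/\sqrt r$.

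The number of base and low filler units is within $h/20$ of its mean, except with probability exponentially small in $n^{1/3}$. For small $\eta$ and large $n$, it follows that

$$P(\mathcal E_g)\ge c_1/\sqrt r.\tag{28}$$

### C.3. Coverage

Let $U$ count the training scores strictly below the target score. The target is covered exactly when $U<m_0$. As in the oracle comparison of Barber et al. (2021), let $V$ be the same count when the target may serve as a neighbor of the training units.

On regular outcomes, the oracle scores with ranks within $k+1$ of $m_0$ lie in $[8,11]$ and are almost surely untied. Exchangeability of the $n_1+1$ units of stratum 1 gives

$$P(V<m_0+r)\le\frac{m_0+r}{n_1+1}+\frac Cn\le1-\alpha+\frac{Ck}n.\tag{29}$$

On regular outcomes, $U<m_0$ implies $V<m_0+r$. There are four cases:

- If the target score is below 8, both counts are below $m_0$.
- If it is above 11, both counts are at least $m_0$.
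- If the target is a filler, then $U=V$.
- Otherwise the target is a core unit with score in $[9,10]$. Only the other core units of its group, fewer than $r$, can move below its score. Hence $V\le U+r$.

Now suppose that the outcome is regular, $\mathcal E_g$ holds, and the target lies in core $g$. Adding the target raises every score of type $B_g$ from 0 to at least 29. Thus $V\le U-|B_g|+r\le U-b/2$.

Given all sites, the scores in $[9,10]$, including that of the target, are i.i.d. uniform. Hence $U$ is uniform on $\{N_0,\dots,N_0+N_1\}$, which contains all integers in $[m_0,m_0+h/2]$. The event $V<m_0\le U$ therefore has conditional probability at least $c_1b/h$.

The target lies in core $g$ with probability $r/n_1$, independently of the training data. Summing over $g$ and using Eq. (28),
$$P(V<m_0\le U)\ge c_1\frac{mr}{n}\cdot\frac1{\sqrt r}\cdot\frac bh-\frac Cn\ge\frac{c_1b-C}{n}.$$
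Subtracting this from Eq. (29) gives $P(U<m_0)\le1-\alpha+Ck/n-c_1b/n$. Targets from stratum 2 add at most $k/n$ to the coverage. Since $k/b$ is small and $b\ge\eta\sqrt{\tau k}\,n^{1/3}$, Eq. (12) follows.

For Eq. (13), let stratum 2 have exactly $r$ plots at E. Let stratum 1 contain only base units, with expected count $\zeta n$, and low fillers. On regular outcomes, the training units at E score 30, whereas a target at E scores 0. The threshold is the $m_0$th smallest training score of stratum 1 and lies in $[8,9]$. Exchangeability in stratum 1 gives
$$P(s(Z^*;D)<\hat q)\ge\frac{n-r}n\cdot\frac{m_0}{n-r+1}+\frac rn-\frac Cn\ge a+\frac{r-C}n.$$
Since $r\ge\tau k\ge\tau/c$, this proves Eq. (13) for small $c$. ∎
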